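# THE PRICE OF AUDITING IN PRIVATE BEST-OF-BOTH-WORLDS BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit learner that guards against adversarial losses must keep auditing the arms it has judged inferior. Stochastic learning already requires order $\log T$ pulls of these arms, so one may hope that the same pulls suffice for the audits. We show that under pure global $\epsilon$-differential privacy they never do, and we determine the order of the surcharge. Consider consistent private policies with adversarial regret $T^{\alpha+o(1)}$. On every Bernoulli instance $\nu$ with interior means and a unique best arm, their optimal coefficient of $\log T$ is
$$C_\epsilon(\nu)+\Theta_\nu\!\left(\frac{1-\alpha}{e^\epsilon-1}\right),$$
uniformly over $\epsilon>0$ and $\alpha\in[1/2,1]$. Here $C_\epsilon(\nu)$ is the private Lai–Robbins constant of Azize et al. (NeurIPS 2025). The surcharge persists even when $\epsilon$ is so large that privacy alone costs nothing. The reason is that the pull times of an overly efficient auditor track its cumulative observed loss more accurately than privacy permits. A betting algorithm gives the matching upper bound. For $\alpha=1/2$, it adds only $o(\sqrt T)$ to the regret of any private adversarial learner.

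## 1 INTRODUCTION

In a stochastic bandit, the unavoidable regret on a fixed instance is $\log T$ times an explicit constant (Lai & Robbins, 1985). Against an oblivious adversary, the unavoidable regret has order $\sqrt T$. Best-of-both-worlds algorithms achieve both orders with one policy (Bubeck & Slivkins, 2012). They keep sampling apparently inferior arms, since an adversary may improve such an arm at any time. We call these pulls *audits*.

The stochastic constant is also known under global differential privacy. Azize et al. (2025) identify it for Bernoulli arms and show that it equals the non-private constant once $\epsilon$ exceeds a finite, instance-dependent threshold. Anonymous (2026) recently introduced PrivDaS, a globally private best-of-both-worlds algorithm that combines elimination with private audits. Its analysis charges the audits on top of the pulls needed for elimination, and its authors attribute its excess regret in a stochastic experiment to them. This suggests a question: **must private audits cost extra, or can the exploration that stochastic learning already requires pay for them?**

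**Contributions.** We show that they cost extra on every instance and at every finite privacy level.

- Adversarial regret $T^{\alpha+o(1)}$ forces $\Omega_\nu\big(\frac{1-\alpha}{e^\epsilon-1}\log T\big)$ additional pulls of each suboptimal arm. A consistent private policy that is asymptotically optimal on even one instance therefore cannot have adversarial regret $O(T^{0.99})$. If it does not know the horizon, it cannot have adversarial regret $o(T)$.
- Our algorithm, Private Bet-and-Switch (PrivBaS), matches this surcharge in both $\epsilon$ and $\alpha$. For fixed $K$ and $\epsilon$, it also removes the $\log^2T$ factor from the adversarial bound of PrivDaS.

For large $\epsilon$, privacy alone leaves the Lai–Robbins constant unchanged. So does robustness alone, since the surcharge vanishes as $\epsilon\to\infty$. Imposing both strictly increases it.

## 2 RELATED WORK

**Best-of-both-worlds bandits.** Bubeck & Slivkins (2012), Auer & Chiang (2016), and Zimmert & Seldin (2021) established the non-private rates. From Auer and Chiang we take two ideas: reviving an arm at one of logarithmically many time scales, and paying for slow detection with accumulated negative regret. Our audits use Kelly (1956) betting. Their sampling probabilities resemble those of the minimum empirical divergence policy (Honda & Takemura, 2011) and of log-barrier methods (Wei & Luo, 2018).

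**Private stochastic and adversarial bandits.** Azize et al. (2025) prove the lower bound $C_\epsilon(\nu)$ and approach it within any factor above one. For $1/T\le\epsilon\le1$, Asi et al. (2025) give an $\epsilon$-private policy with adversarial regret $O(\sqrt{KT/\epsilon}+1/\epsilon)$. PrivDaS attains both orders up to logarithmic factors, without an accompanying lower bound. Luu (2026) recovers the non-private stochastic constant under the weaker requirement of joint privacy, which our lower bound does not cover.

**Private testing and continual counting.** Clipped likelihood ratios govern private testing (Canonne et al., 2019; Jacobsen et al., 2026). Lemma B.1(iii) is a pointwise form of the divergence bounds of Azize et al. and Jacobsen et al., and our verification test follows the latter's private e-values. Lower bounds for private counters include those of Dwork et al. (2010), Andersson et al. (2024) for random inputs, and Harrison & Leeman (2026). We need a version with adaptive sampling times, average error, and the exact scale $e^\epsilon$, which we prove directly. The idea that bounded fluctuations expose a single inserted point comes from number rigidity of point processes (Ghosh & Lebowitz, 2017).

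## 3 PROBLEM SETTING

There are $K\ge2$ arms. In round $t$, the learner pulls $I_t$ and observes only $\ell_{t,I_t}\in[0,1]$. A policy $\pi=(\pi_T)$ may depend on the horizon $T$, and is *horizon-free* if it does not. Let $N_i(s,s']$ count the pulls of arm $i$ in the rounds of $(s,s']$. We write $\Lambda=\log T$ and $\bar\epsilon=e^\epsilon-1$. Limits are taken as $T\to\infty$ with the other parameters fixed.

**Stochastic environment.** Let $\mathcal V$ be the set of Bernoulli instances with means $\mu_i\in(0,1)$ and a unique smallest mean $\mu_\star$. Put $\Delta_i=\mu_i-\mu_\star$ and $R_T^{\rm sto}(\pi,\nu)=\sum_i\Delta_i\mathbb E N_i(0,T]$. A policy is *consistent* if $R_T^{\rm sto}(\pi,\nu)\le T^{o(1)}$ for every $\nu\in\mathcal V$.

**Oblivious adversarial environment.** Define
$$R_T^{\rm adv}(\pi)=\sup_{L\in[0,1]^{T\times K}}\ \max_i\ \mathbb E\sum_{t\le T}(\ell_{t,I_t}-\ell_{t,i}).$$
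A policy is *$\alpha$-robust* if $R_T^{\rm adv}(\pi)\le T^{\alpha+o(1)}$. Padding a table with zeros shows that $R_T^{\rm adv}$ also bounds the regret on every prefix.

**Definition 3.1 (Pure global differential privacy).** *A policy is $\epsilon$-DP if changing one row of the loss table changes the probability of each action sequence by a factor of at most $e^\epsilon$.*

**The stochastic benchmark.** Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $0<y<x<1$, set
$$d_\epsilon(x,y)=\min_{z\in[y,x]}\{\epsilon(x-z)+\mathrm{kl}(z,y)\}=\max_{0\le\theta\le\epsilon}\{\theta x-\log(1-y+ye^\theta)\}.\tag{1}$$
The maximizer is $\theta_\epsilon(x,y)=\min\{\epsilon,\log\frac{x(1-y)}{y(1-x)}\}$. In particular $d_\epsilon\le\mathrm{kl}$, with equality once $\epsilon$ reaches the log odds ratio. The constant of Azize et al. (2025), written for losses, is
$$C_\epsilon(\nu)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{d_\epsilon(\mu_i,\mu_\star)}.$$

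## 4 METHODOLOGY

PrivBaS takes a horizon $T\ge3$, an exponent $\alpha\in[1/2,1]$, and any $\epsilon$-DP fallback policy, whose adversarial regret we denote by $V_T$. Set
$$\eta=\Lambda^{-1/8},\quad W_0=\frac{T^\alpha}{\Lambda^2},\quad b=\lceil1/\bar\epsilon\rceil,\quad q=\frac1{2+b\bar\epsilon}\le\frac13,\quad \phi(x)=q+(1-2q)x.$$

**Private feedback.** A *private sum* is a sum of fresh losses plus $\mathrm{Lap}(1/\epsilon)$ noise. A *private mean* is a private sum divided by the sample size and clipped to $[0,1]$. A block of $b$ fresh losses with average $\bar x$ releases a *private bit* $\sigma\sim\mathrm{Bernoulli}(\phi(\bar x))$.

**Audits as bets.** The learner selects a leader and a reference level $m$ slightly above the leader's mean. For each other arm, it bets that the arm's losses exceed $m$, and audits the arm with probability inversely proportional to the resulting wealth. The wealth is then both a likelihood ratio and an importance-weighted estimate of the arm's cumulative loss above $m$. The first property controls stochastic regret, and the second controls adversarial regret.

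**Algorithm 1 (PrivBaS).** Run the attempt below, stopping whenever the horizon is reached. If it fails, discard its data and start another. After $\lceil\Lambda\rceil$ failures, run the fallback on the remaining rounds.

1. **Pilot.** Form a private mean $\hat\mu_i$ from $\lceil\Lambda^{1/2}\rceil$ pulls of each arm. Let the leader $i_0$ minimize $\hat\mu_i$. Form a private mean $\tilde\mu$ from $\lceil\Lambda^2\rceil$ further pulls of $i_0$, and set $m=\tilde\mu+\eta$. Fail unless $\hat\mu_i>m$ for all $i\ne i_0$.
2. **Verification.** For each $i\ne i_0$, let $\theta_i$ maximize $\theta\hat\mu_i-\log(1-m+me^\theta)$ over $[0,(1-\eta)\epsilon]$, with value $\hat d_i>0$. Set $n_i=\lceil(1+\sqrt\eta)\alpha\Lambda/\hat d_i\rceil$, and fail if $n_i>\Lambda^2$. Form a private sum $S_i$ from $n_i$ pulls of $i$. Fail unless
$$\theta_iS_i-n_i\log(1-m+me^{\theta_i})\ge\alpha\Lambda.\tag{2}$$
3. **Monitoring.** Set $U=0$. For $i\ne i_0$, set $W_i=W_0$ and $\lambda_i=\frac{\phi(\hat\mu_i)-\phi(m)}{\phi(m)(1-\phi(m))}$. In each round:
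   - Put $p_i=b/((1-2q)\lambda_iW_i)$. Fail if some $p_i>1/K$, if $U>T^{1/4}$, or if this attempt has made at least $\Lambda^2$ audits.
   - Audit arm $i\ne i_0$ with probability $p_i$, and pull $i_0$ with the remaining probability. Append the loss to the pulled arm's open block.
   - If that block now holds $b$ losses, release its bit $\sigma$ and empty it. For the leader, add $\sigma-\phi(m)$ to $U$. For $i\ne i_0$, multiply $W_i$ by $1+\lambda_i(\sigma-\phi(m))$.

**Theorem 4.1 (Privacy).** *PrivBaS is $\epsilon$-DP.*

The proof is in Appendix A.

## 5 MAIN RESULTS

The supporting lemmas are proved in Appendix B and the results below in Appendix C.

**Theorem 5.1 (Lower bound).** *There is a function $c(x,y)>0$, defined for $0<y<x<1$, with the following property. Let $\epsilon>0$ and $\alpha\in[1/2,1]$, and let $\pi$ be $\epsilon$-DP, consistent and $\alpha$-robust. For every $\nu\in\mathcal V$ and every suboptimal arm $i$,*
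$$\liminf_{T\to\infty}\frac{\mathbb E N_i(0,T]}{\log T}\ge\frac1{d_\epsilon(\mu_i,\mu_\star)}+c(\mu_i,\mu_\star)\frac{1-\alpha}{e^\epsilon-1}.$$
*Every horizon-free $\epsilon$-DP policy with $R_T^{\rm adv}=o(T)$ satisfies the same bound with $\alpha=0$.*

**Theorem 5.2 (Upper bound).** *For all $T\ge T_0(K,\epsilon)$, PrivBaS satisfies $R_T^{\rm adv}\le V_T+4T^\alpha/\log T$. For every $\nu\in\mathcal V$, it also satisfies*
$$\limsup_{T\to\infty}\frac{R_T^{\rm sto}}{\log T}\le\sum_{i:\Delta_i>0}\Delta_i\left[\frac{\alpha}{d_\epsilon(\mu_i,\mu_\star)}+\frac{(1-\alpha)b}{\mathrm{kl}(\phi(\mu_i),\phi(\mu_\star))}\right].\tag{3}$$

**Corollary 5.3 (Price of auditing).** *Let $C^\star(\nu,\epsilon,\alpha)$ be the infimum of $\liminf R_T^{\rm sto}(\pi,\nu)/\log T$ over consistent, $\alpha$-robust, $\epsilon$-DP policies. For each $\nu\in\mathcal V$ there are $c_\nu,c'_\nu\in(0,\infty)$ such that, for all $\epsilon>0$ and $\alpha\in[1/2,1]$,*
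$$c_\nu\frac{1-\alpha}{e^\epsilon-1}\le C^\star(\nu,\epsilon,\alpha)-C_\epsilon(\nu)\le c'_\nu\frac{1-\alpha}{e^\epsilon-1}.$$

### 5.1 PROOF SKETCHES

**Lower bound.** Consistency forces $\alpha\Lambda/d_\epsilon$ pulls by time $T^\alpha$. For a later time $t$, let $Y(u)$ be the clipped log-likelihood ratio collected against the arm during $(t,te^u]$. Robustness to a revival at time $t$ bounds the average of $e^{u-Y(u)}$.

Suppose the audit rate is within a factor $1+1/v$ of $1/d_\epsilon$. Then $\mathbb E[u-Y(u)]\ge-O(1)$ for $u\le v$, so $Y(u)=u+O(1)$ on most of $[0,v]$. Flipping one observed loss creates a permanent jump in this otherwise flat path. The jump can be located up to a list whose size does not depend on $v$. There are $\Omega(v)$ places to flip, so privacy forces $v=O(e^\epsilon)$.

For small $\epsilon$ we use a second argument. Near-optimal auditing rules out bursts of extra pulls. Robustness requires such bursts after a revival, and privacy then forces them to occur with constant probability without a revival.

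**Upper bound.** Nonnegativity of the wealth bounds the regret of monitoring by roughly $W_0$ on every table. Verification therefore needs error probability only about $T^{-\alpha}$. On a stochastic instance, each wealth grows from about $T^\alpha$ to about $T$ at the Kelly rate, after which audits essentially stop.

**Remark 5.4 (Randomized response is nearly optimal for audits).** *For $\epsilon\ge\log2$ we have $b=1$, and monitoring uses only randomized response (Warner, 1965). Trusted aggregation removes the entire cost of privacy from the stochastic constant at large $\epsilon$. By Corollary 5.3, it can reduce the auditing surcharge by at most an instance-dependent factor.*

## 6 DISCUSSION

We determined the order of the auditing surcharge in $\epsilon$ and $\alpha$, but not its dependence on the means. The constant in Theorem 5.1 is very small and has not been optimized. When $\epsilon$ and $\Delta_i$ are both small, (3) scales as $1/(\epsilon\Delta_i)$, which is worse in the gap than the bound for PrivDaS. Our guarantees are also asymptotic, whereas those of PrivDaS hold at finite horizons. The exact value of $C^\star$ remains open.

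## A PRIVACY ANALYSIS

*Proof of Theorem 4.1.* Changing one loss changes the density of a private sum by a factor of at most $e^\epsilon$. It changes $\phi(\bar x)$ by at most $(1-2q)/b=\bar\epsilon q$. Both values of a private bit have probability at least $q$, so their probabilities also change by a factor of at most $1+\bar\epsilon=e^\epsilon$.

Fix a transcript of all actions and releases. Its density is a product of three kinds of factors: sampling probabilities determined by the earlier transcript, release densities, and the probability of the fallback's actions. The transcript determines which rounds each release and the fallback read, and these sets are disjoint. Changing one row therefore changes at most one factor, by at most $e^\epsilon$. Integrating out the releases proves the claim. ∎

## B PROOFS OF LEMMAS

In B.1 and B.3, fix an $\epsilon$-DP policy, an instance $\nu\in\mathcal V$ and a suboptimal arm $i$. Write $\mu=\mu_i$ and $\Delta=\Delta_i$. Let $\mathbb P$ and $\mathbb E$ refer to $\nu$. Given $t\ge0$, let $\mathbb Q_y$ be the law under which arm $i$ instead has mean $y<\mu_\star$ in all rounds after $t$.

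### B.1 Private changes of measure

**Lemma B.1.** *Fix $0\le t<s\le T$.*

*(i) Suppose two histories $\omega,\omega'$ of actions and observed losses differ only in one loss of arm $i$, which is $1$ in $\omega$ and $0$ in $\omega'$. Then $\mathbb P(\omega')\ge e^{-\epsilon}(1-\mu)\mathbb P(\omega)$.*

*(ii) Suppose an action prefix pulls $i$ at most $n$ times after $t$, not counting its last action. Then its probabilities under $\mathbb P$ and $\mathbb Q_0$ are within a factor $e^{\bar\epsilon\mu n}$.*

*(iii) For $y>0$, let $\theta=\theta_\epsilon(\mu,y)$ and*
$$Y=\sum_{t<r\le s}\mathbf 1\{I_r=i\}\big(\theta\ell_{r,i}-\log(1-y+ye^\theta)\big).$$
*Then $\mathbb EY=d_\epsilon(\mu,y)\,\mathbb EN_i(t,s]$. Every event $G$ determined by the actions up to time $s$ satisfies $\mathbb E[\mathbf 1_Ge^{-Y}]\le\mathbb Q_y(G)$. Moreover, for $u\ge0$,*
$$\mathbb E(u-Y)^+\le\log\big(1+e^u\mathbb Q_y(G)\big)+u\,\mathbb P(G^c)+\sqrt{2\mathbb P(G^c)}.\tag{4}$$

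*Proof.* On a fixed table, the probability of an action prefix depends only on the losses $x$ observed along it, and not on the last of them. Call this probability $F(x)$. By privacy, changing one coordinate changes $F$ by a factor of at most $e^\epsilon$. The probability of a history is $F(x)$ times the Bernoulli weights of $x$. This proves (i).

For (ii) and (iii), we replace the weights one coordinate at a time. Summing out the other coordinates with nonnegative product weights leaves two numbers $F_0,F_1$ within a factor $e^\epsilon$ of each other. Unless both vanish,
$$|\partial_p\log(pF_1+(1-p)F_0)|\le\bar\epsilon.$$
Integrating over $p\in[0,\mu]$ gives (ii).

For (iii), put $Z=1-y+ye^\theta$ and $z=ye^\theta/Z$. Then $z\le\mu$, with equality unless $\theta=\epsilon$. Hence
$$yF_1+(1-y)F_0-Z\big[\mu e^{-\theta}F_1+(1-\mu)F_0\big]=Z(\mu-z)(F_0-e^{-\theta}F_1)\ge0.$$
Applying this at each pull of $i$ in $(t,s]$ and summing over prefixes in $G$ gives $\mathbb E[\mathbf 1_Ge^{-Y}]\le\mathbb Q_y(G)$. The formula for $\mathbb EY$ follows from (1), since $\ell_{r,i}$ is independent of $I_r$.

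Finally,
$$(u-Y)^+\le\log(1+\mathbf 1_Ge^{u-Y})+\mathbf 1_{G^c}(u+Y^-),\qquad \mathbb E(Y^-)^2\le2\mathbb Ee^{-Y}\le2.$$
Jensen's inequality and Cauchy–Schwarz give (4). ∎

**Lemma B.2.** *If the policy is consistent and $a\in(0,1]$, then $\liminf\mathbb EN_i(0,T^a]/\Lambda\ge a/d_\epsilon(\mu,\mu_\star)$.*

This is the bound of Azize et al. (2025), applied to a prefix.

*Proof.* Take $t=0$, $s=T^a$, $y\in(0,\mu_\star)$ and $G=\{N_i(0,s]\le s/2\}$. Consistency on the two instances bounds both $\mathbb Q_y(G)$ and $\mathbb P(G^c)$ by $T^{-a+o(1)}$. With $u=a\Lambda$, inequality (4) gives $\mathbb EY\ge(a-o(1))\Lambda$. Now let $y\uparrow\mu_\star$. ∎

### B.2 Locating a jump in a flat sequence

Call $z\in\mathbb R^n$ *$A$-flat* if at most $n/100$ entries lie outside $[-A,A]$. Let $\mathbf 1_{>k}$ be the indicator vector of the coordinates after $k$.

**Lemma B.3.** *For $A,\theta_1>0$ there is $M=M(A,\theta_1)\ge1$ such that the following holds for all $n\ge10$ and $\theta\ge\theta_1$. Each $A$-flat $z\in\mathbb R^n$ can be assigned a set $\mathcal K(z)\subseteq[n-1]$ of size at least $n/2$ so that:*

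*(i) $|z_k|\le A$ and $|z_{k+1}|\le A$ for all $k\in\mathcal K(z)$;*

*(ii) each $w\in\mathbb R^n$ has at most $M$ representations $w=z+\theta\mathbf 1_{>k}$ with $z$ $A$-flat and $k\in\mathcal K(z)$.*

*Proof.* Let $H=1+2A/\theta_1$ and $\psi(x)=\min\{(x+A)^+/\theta_1,H\}$. Define $f(k)=\psi(z_k)$ and $g(k)=\psi(z_k+\theta)$ on $[n]$, and extend both by zero to $\mathbb Z$. Then $g\ge f$ everywhere, and $g\ge f+1$ on $S=\{k\in[n]:|z_k|\le A\}$.

*Step 1: few scales are rough near a typical point.* For $j\ge0$, set
$$D_jf(k)=2^{-j}\sum_{s=1}^{2^j}\big(f(k+s)-f(k+1-s)\big).$$
At frequency $0<|\xi|\le\pi$, the Fourier multiplier of $D_j$ has modulus
$$\frac{2\sin^2(2^{j-1}\xi)}{2^j|\sin(\xi/2)|}\le\min\Big\{2^j|\xi|,\frac{2\pi}{2^j|\xi|}\Big\}.$$
The squares sum over $j$ to at most $16\pi/3<17$. By Parseval's identity,
$$\sum_{j,k}\big(|D_jf(k)|^2+|D_jg(k)|^2\big)\le34H^2n.\tag{5}$$

Call $(j,k)$ *rough for $z$* if $|D_jf(k)|\ge1/4$ or $|D_jg(k)|\ge1/4$. At scale $j$, take a maximal $2^j$-separated set of rough points, and let $n_j$ be its size. Both $D_jf$ and $D_jg$ are $2H2^{-j}$-Lipschitz. So for each chosen point $k$, one of them has modulus at least $1/8$ on at least $2^j/(16H)$ points of $[k,k+2^j)$. These intervals are disjoint, so (5) gives $\sum_jn_j2^j\le34\cdot1024H^3n$.

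For $\Gamma\ge1$, let $\chi_\Gamma(k)$ count the scales $j$ having a rough pair $(j,k')$ with $|k'-k|\le\Gamma2^j$. Scale $j$ is counted at no more than $5\Gamma n_j2^j$ points $k$. Therefore
$$\sum_k\chi_\Gamma(k)\le2^{18}H^3\Gamma n.\tag{6}$$

*Step 2: definition of $\mathcal K(z)$.* Set $B=\lceil10\cdot2^{18}H^3\rceil$ and $\Gamma=2^{B+5}$. Let $\mathcal K(z)$ consist of the $k\in S$ with $k\le0.9n$ such that:

- $\chi_1(k)\le B$ and $\chi_\Gamma(k)\le\Gamma B$;
- for every integer $1\le r\le n/10$, at least half of $k+1,\dots,k+r$ lie in $S$.

By (6), the first condition excludes at most $n/5$ points. For the second, choose violating intervals $(k,k+r]$ greedily from the left. They are disjoint, and their shifts $[k,k+r)$ cover all violating points. More than half of each lies outside $S$, so at most $n/50$ points are excluded. In total we exclude at most $0.33n+1\le n/2$ points. The case $r=1$ gives (i).

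*Step 3: each representation sees few distance scales.* A representation of $w$ is determined by its index. Consider two of them, $(z,k)$ and $(z',k')$, with $k\ne k'$. Put $J=\lfloor\log_2|k-k'|\rfloor$ and suppose $J\ge B+4$. Since $\chi_1(k')\le B$ for $z'$, there is $j\in[J-B-4,J-4]$ such that $(j,k')$ is not rough for $z'$. This scale satisfies $2^j\le|k-k'|/16\le n/10$.

Let $F=\psi(w)$, extended by zero, and let $f',g'$ be the functions associated with $z'$. Then $F$ equals $f'$ up to $k'$ and $g'$ afterward. The second condition of Step 2 gives
$$D_jF(k')\ge D_jf'(k')+\tfrac12\ge\tfrac14.$$
The window defining $D_jF(k')$ lies on one side of $k$, where $F=f$ or $F=g$. So $(j,k')$ is rough for $z$. Since $|k-k'|<2^{J+1}\le\Gamma2^j$, the scale $j$ is counted by $\chi_\Gamma(k)$. For fixed $k$, the number $J$ therefore takes at most $R=B+4+(B+1)\Gamma B$ values as $k'$ varies.

*Step 4: counting.* We claim that a finite set of integers in which each point sees at most $R$ values of $\lfloor\log_2(\text{distance})\rfloor$ has at most $4^R$ points. This is clear for $R=0$. Otherwise, let $D>0$ be the diameter and split the convex hull into four intervals of length $D/4$. Each point is at distance at least $D/2$ from an extreme point, so it sees at most $R-1$ values within its own interval. Induction proves the claim, and $M=4^R$ proves (ii). ∎

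### B.3 The audit rate

Fix $a\in(0,1)$. Throughout this subsection we assume:

**(H)** The worst-case regret of $\pi_T$ up to time $s$ is $o(s)$, uniformly over $T^a\le s\le T$.

Define the audit rate
$$\rho=\liminf_{T\to\infty}\frac{\mathbb EN_i(T^a,T]}{(1-a)\Lambda}.$$
To bound it from below, we may assume $\rho<\infty$ and pass to a subsequence attaining it.

Fix $v>0$, not depending on $T$. Draw $\log t$ uniformly from $[a\Lambda,\Lambda-v]$, independently of the policy, and include this draw in $\mathbb P$ and $\mathbb Q_y$. Inequality (4) survives this averaging by concavity. For $0\le u\le v$, put
$$N(u)=N_i(t,te^u],\qquad G_u=\{N(u)\le\sqrt t\}.$$
The events $G_u$ decrease in $u$. A given round lies in $(t,te^u]$ with probability at most $u/((1-a)\Lambda-v)$. Hence
$$\mathbb EN(u)\le(\rho+o(1))u,\qquad\mathbb P(G_v^c)=o(1).\tag{7}$$

**Lemma B.4.** *For fixed $0\le y<\mu_\star$,*
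$$\int_0^ve^u\,\mathbb Q_y(G_u)\,du\le\frac{\Delta}{\mu_\star-y}+o(1).\tag{8}$$

*Proof.* Condition on $t$, and let $O$ count the rounds in $(t,te^v]$ that do not pull $i$. Under $\mathbb Q_y$, the expected regret against $i$ up to time $te^v$ is at least $-\Delta t+(\mu_\star-y)\mathbb E_{\mathbb Q_y}O$. This environment is a mixture of oblivious tables, so (H) bounds its regret by $o(t)$.

If $u_0=\sup\{u\le v:G_u\text{ holds}\}$, then
$$O\ge t(e^{u_0}-1)-\sqrt t-1=t\int_0^ve^u\mathbf 1_{G_u}\,du-\sqrt t-1.$$
Take expectations, divide by $t$, and average over $t$. ∎

**Lemma B.5 (Small $\epsilon$).** *There is $c_1=c_1(\mu,\mu_\star)>0$ such that $\rho\ge(1+c_1)/(\bar\epsilon\Delta)$ for every $\epsilon>0$.*

*Proof.* Set
$$\kappa=\mu_\star/\Delta,\qquad u_1=\log(1+4/\kappa),\qquad \gamma=\bar\epsilon\Delta\rho-1,\qquad X_u=(1+\kappa)u-\bar\epsilon\mu N(u),$$
and take $v\ge u_1+1$. Since $\mu=(1+\kappa)\Delta$, (7) gives $\mathbb EX_u\ge-(1+\kappa)\gamma u-o(1)$. Lemma B.1(ii) and (7) give $\mathbb Q_0(G_u)\ge\mathbb Ee^{-\bar\epsilon\mu N(u)}-o(1)$. Substituting into (8) with $y=0$,
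$$\int_0^v\kappa e^{-\kappa u}\,\mathbb Ee^{X_u}\,du\le1+o(1).\tag{9}$$

Restricting (8) to $[0,u_1]$ gives $\mathbb Q_0(G_{u_1})\le1/4+o(1)$. Let $k=\lceil((1+\kappa)u_1+2)/(\bar\epsilon\mu)\rceil$. For large $T$ we have $k\le\sqrt t$, so $\mathbb Q_0(N(u_1)\ge k)\ge1/2$. Given $t$, this event is a disjoint union of action prefixes ending at the $k$-th pull. Lemma B.1(ii) yields
$$\mathbb P(N(u_1)\ge k)\ge\tfrac12e^{-\bar\epsilon\mu(k-1)}\ge\beta:=\tfrac12e^{-(1+\kappa)u_1-2}.$$
On this event, $X_u\le-1$ for all $u\in[u_1,u_1+1/(1+\kappa)]$.

Insert $e^x\ge1+x+e^{-1}\mathbf 1\{x\le-1\}$ into (9). Letting $T\to\infty$ and then $v\to\infty$ gives
$$1\ge1-\frac{1+\kappa}{\kappa}\gamma+\beta e^{-1-\kappa u_1}\big(1-e^{-\kappa/(1+\kappa)}\big).$$
Thus $\gamma$ is at least a positive function of $\kappa$. ∎

**Lemma B.6 (Moderate and large $\epsilon$).** *For each $\epsilon_1>0$ there is $c_2=c_2(\mu,\mu_\star,\epsilon_1)>0$ such that $\rho\ge1/d_\epsilon(\mu,\mu_\star)+c_2e^{-\epsilon}$ for all $\epsilon\ge\epsilon_1$.*

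*Proof.* Write $d=d_\epsilon(\mu,\mu_\star)$, $d_1=d_{\epsilon_1}(\mu,\mu_\star)$, $\theta_1=\theta_{\epsilon_1}(\mu,\mu_\star)$ and $C_1=2+4/(\mu_\star d_1)$. Choose $h\ge2/\mu_\star$ so large that
$$h>2A,\qquad\text{where }A=200\big(2\log(1+2h)+C_1+1\big).$$
Take $M=M(A,\theta_1)$ from Lemma B.3, and an integer $j_0$ with $(1-\mu)^{j_0}\le1/100$. None of $h,A,M,j_0$ depends on $\epsilon$. Set
$$n=\Big\lceil\frac{10j_0Me^\epsilon}{1-\mu}\Big\rceil,\qquad v=nh,\qquad y=\mu_\star-\frac1v,\qquad\theta=\theta_\epsilon(\mu,y)\ge\theta_1.$$
We show that $d\rho>1+1/v$. This suffices, because $v=O(e^\epsilon)$ and $d\le\mathrm{kl}(\mu,\mu_\star)$. Suppose instead that $d\rho\le1+1/v$, so that $\rho\le2/d_1$.

*Step 1: the evidence tracks logarithmic time.* Let $Y(u)$ be the statistic of Lemma B.1(iii) on $(t,te^u]$, and put $z_k=kh-Y(kh)$ for $k\in[n]$. By (1),
$$d_\epsilon(\mu,y)\le d+\log(\mu_\star/y)\le d+\frac{2}{\mu_\star v}.$$
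Together with (7), this gives $\mathbb Ez_k\ge-C_1$ for large $T$.

Restrict (8) to the disjoint intervals $[kh-1,kh]$ and use the monotonicity of $G_u$. For large $T$,
$$\frac1n\sum_ke^{kh}\,\mathbb Q_y(G_{kh})\le\frac{\Delta v+o(1)}{n(1-e^{-1})}\le2h.$$
By (4), (7) and Jensen's inequality, $\frac1n\sum_k\mathbb Ez_k^+\le\log(1+2h)+o(1)$. Since $|z_k|=2z_k^+-z_k$, we obtain $\frac1n\sum_k\mathbb E|z_k|\le A/200$. Two applications of Markov's inequality show that $z$ is $A$-flat with probability at least $1/2$. Fix a value of $t$ for which this holds conditionally.

*Step 2: flipping one loss.* Call $(te^{kh},te^{(k+1)h}]$ cell $k$. If $z$ is flat and $k\in\mathcal K(z)$, then $Y$ increases by at least $h-2A>0$ across cell $k$. So the cell contains a pull of $i$ with loss $1$.

For a history $\omega$, call $(\omega,k)$ *usable* if $z(\omega)$ is flat, $k\in\mathcal K(z(\omega))$, and such a loss occurs among the first $j_0$ pulls of $i$ in cell $k$. A given cell begins with $j_0$ zero losses of arm $i$ with probability at most $1/100$. Hence
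$$\sum_{(\omega,k)\text{ usable}}\mathbb P(\omega)\ge\frac n4-\frac n{100}\ge\frac n5.$$

Map a usable pair to the history $\omega'$ obtained by changing the first such loss to $0$ and keeping all actions. Then $z(\omega')=z(\omega)+\theta\mathbf 1_{>k}$. Given $\omega'$, Lemma B.3 leaves at most $M$ choices of $k$, each with at most $j_0$ choices of the changed round. By Lemma B.1(i),
$$e^{-\epsilon}(1-\mu)\frac n5\le j_0M\sum_{\omega'}\mathbb P(\omega')\le j_0M.$$
This contradicts the choice of $n$. ∎

### B.4 Analysis of one attempt

**Lemma B.7.** *Let $T\ge T_0(K,\epsilon)$. On every table, conditionally on the history at its start, a monitoring step has expected regret at most $2W_0$ against each arm.*

*Proof.* For $i\ne i_0$, define $\overline W_i=W_i+p_i^{-1}\sum(\ell-m)$, summing over the open block of arm $i$. Since $(1-2q)m\le\phi(m)$ and $\lambda_i\phi(m)<1$,
$$\overline W_i\ge W_i-bm/p_i=W_i\big(1-(1-2q)m\lambda_i\big)\ge0.$$
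In round $t$, appending a loss adds $\ell_{t,i}-m$ to $\overline W_i$ in conditional expectation. Closing a block with average $\bar x$ preserves $\overline W_i$ in conditional expectation, because
$$\mathbb E[W_i\lambda_i(\sigma-\phi(m))\mid\text{past}]=W_i\lambda_i(1-2q)(\bar x-m)=b(\bar x-m)/p_i.$$
Optional stopping gives $\mathbb E\sum_t(m-\ell_{t,i})\le W_0$, where the sum runs over the step.

For the leader, consider $bU/(1-2q)+\sum(\ell-m)$, summing over its open block. This quantity gains $\ell_{t,i_0}-m$ in conditional expectation at each pull of the leader, and never exceeds $3b(T^{1/4}+2)$. Optional stopping gives
$$\mathbb E\sum_{t:I_t=i_0}(\ell_{t,i_0}-m)\le3b(T^{1/4}+2).$$
There are at most $\Lambda^2+1$ other rounds. The regret against $i\ne i_0$ is therefore at most $W_0+3b(T^{1/4}+2)+\Lambda^2+1\le2W_0$. Against $i_0$ it is at most $\Lambda^2+1$. ∎

**Lemma B.8.** *Fix $\nu\in\mathcal V$, and let $c_i$ be the bracket in (3). Conditionally on the past, except with probability $\zeta=e^{-\Omega(\Lambda^{1/4})}$, an attempt does not fail and pulls each suboptimal arm $i$ at most $(c_i+o(1))\Lambda$ times.*

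*Proof.* Truncation by the horizon only removes pulls and opportunities to fail. By Hoeffding's inequality and the Laplace tail, a private sum of $n$ losses, divided by $n$, errs by more than $\eta/2$ with probability at most
$$2e^{-n\eta^2/8}+e^{-\epsilon n\eta/4}.\tag{10}$$
We may therefore assume that all pilot estimates have error at most $\eta/2$. For large $T$ the pilot then passes, $i_0$ is optimal, $\eta/2\le m-\mu_\star\le3\eta/2$, and $\hat d_i=d_\epsilon(\mu_i,\mu_\star)+o(1)$.

It follows that $n_i=(\alpha/d_\epsilon(\mu_i,\mu_\star)+o(1))\Lambda$. By (10) we may also assume $S_i/n_i\ge\hat\mu_i-\eta$. The left side of (2) is then at least $n_i(\hat d_i-\epsilon\eta)\ge\alpha\Lambda$, so verification passes.

During monitoring, the bits of arm $i$ can be read from an i.i.d. $\mathrm{Bernoulli}(\phi(\mu_i))$ sequence. The increments of $U$ have mean at most $-\eta/6$, so $e^{4\eta U/3}$ is a supermartingale by Hoeffding's lemma. Thus $U$ ever exceeds $T^{1/4}$ with probability at most $e^{-\eta T^{1/4}}$.

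Each update multiplies $W_i$ by $\phi(\hat\mu_i)/\phi(m)$ if $\sigma=1$, and by $(1-\phi(\hat\mu_i))/(1-\phi(m))$ if $\sigma=0$. So $\log W_i$ is a random walk with steps bounded by $\log(1/q)$ and mean
$$g_i=\mathrm{kl}(\phi(\mu_i),\phi(\mu_\star))+o(1).$$
Let $j_i=\lceil((1-\alpha)\Lambda+3\Lambda^{3/4})/g_i\rceil$. By Hoeffding's maximal inequality, except with probability $e^{-\Omega(\Lambda^{1/2})}$, after each number $j\le j_i$ of blocks we have
$$\log W_i\ge\log W_0+jg_i-\Lambda^{3/4}.$$
Then $p_i\le1/K$ throughout, and $W_i\ge Te^{\Lambda^{3/4}}$ after $j_i$ blocks. The probability of any further audit of $i$ is at most $Tp_i=O(e^{-\Lambda^{3/4}})$. Outside these events, arm $i$ receives at most $bj_i=O(\Lambda)$ audits, and no failure condition is met. ∎

## C PROOFS OF MAIN RESULTS

*Proof of Theorem 5.1.* Write $d_\epsilon=d_\epsilon(\mu_i,\mu_\star)$. By (1), $\bar\epsilon\Delta_i/d_\epsilon\to1$ as $\epsilon\to0$. Choose $\epsilon_1$, depending only on the two means, so that this ratio is at most $1+c_1/2$ for $\epsilon\le\epsilon_1$.

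Assume (H). For $\epsilon\le\epsilon_1$, Lemma B.5 gives $\rho-1/d_\epsilon\ge c_1/(2\Delta_i\bar\epsilon)$. For $\epsilon\ge\epsilon_1$, Lemma B.6 gives $\rho-1/d_\epsilon\ge c_2(1-e^{-\epsilon_1})/\bar\epsilon$. In both cases,
$$\rho\ge\frac1{d_\epsilon}+\frac{c(\mu_i,\mu_\star)}{\bar\epsilon}.\tag{11}$$

An $\alpha$-robust policy satisfies (H) for every $a\in(\alpha,1)$. Adding Lemma B.2 and (11),
$$\liminf\frac{\mathbb EN_i(0,T]}{\Lambda}\ge\frac a{d_\epsilon}+(1-a)\Big(\frac1{d_\epsilon}+\frac c{\bar\epsilon}\Big).$$
Let $a\downarrow\alpha$. The case $\alpha=1$ is Lemma B.2 itself. A horizon-free policy with regret $o(T)$ satisfies (H) for every $a\in(0,1)$, so the last claim follows from (11) by letting $a\downarrow0$. ∎

*Proof of Theorem 5.2.* The pilot and verification take $O(K\Lambda^2)$ rounds. By Lemma B.7, for large $T$ each attempt has expected regret at most $3W_0$ against any fixed arm. The fallback adds at most $V_T$. Since $3\lceil\Lambda\rceil W_0\le4T^\alpha/\Lambda$, the adversarial bound follows.

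Now fix $\nu\in\mathcal V$. We first bound the probability that an attempt begins monitoring with a suboptimal leader. By (10), $m<\mu_{i_0}$ has probability at most $1/T$ for large $T$. Otherwise the optimal arm $i$ has mean below $m$ and must pass (2). Given the pilot,
$$\mathbb E\exp\big(\theta_iS_i-n_i\log(1-m+me^{\theta_i})\big)\le\frac1{1-\theta_i^2/\epsilon^2}\le\frac1\eta.$$
By Markov's inequality, the probability in question is at most $1/T+T^{-\alpha}/\eta$. Averaging Lemma B.7 over the future losses bounds the conditional pseudo-regret of such a monitoring step by $2W_0$. Its expected contribution is therefore $o(1)$.

Apart from that case, an attempt makes only $O(K\Lambda^2)$ suboptimal pulls. By Lemma B.8, its conditional expected pseudo-regret is at most
$$\Big(\sum_{i:\Delta_i>0}\Delta_ic_i+o(1)\Big)\Lambda+O(\zeta K\Lambda^2)+o(1).$$
Attempt $j$ starts with probability at most $\zeta^{j-1}$, and the fallback starts with probability at most $\zeta^{\Lambda}\le1/T$. Summing over attempts proves (3). ∎

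*Proof of Corollary 5.3.* The lower bound follows by summing Theorem 5.1 over arms with weights $\Delta_i$.

For the upper bound, use the fallback of Asi et al. (2025) with privacy parameter $\min\{\epsilon,1\}$. By Theorems 4.1 and 5.2, PrivBaS is then $\epsilon$-DP, consistent and $\alpha$-robust. By (3), it remains to show that
$$\frac b{\mathrm{kl}(\phi(\mu_i),\phi(\mu_\star))}-\frac1{d_\epsilon(\mu_i,\mu_\star)}\le\frac{O_\nu(1)}{\bar\epsilon}.$$

If $\bar\epsilon<1$, then $b\le2/\bar\epsilon$. Pinsker's inequality and $q\le1/3$ bound the first term by $9/(\bar\epsilon\Delta_i^2)$.

If $\bar\epsilon\ge1$, then $b=1$ and $q\le1/\bar\epsilon$. The first term is a continuously differentiable function of $q\in[0,1/3]$, and at $q=0$ it equals $1/\mathrm{kl}(\mu_i,\mu_\star)\le1/d_\epsilon(\mu_i,\mu_\star)$. The difference is therefore at most $O_\nu(q)$. ∎
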